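# Bagged logicDT: sharp thresholds for identifying interactions without marginal effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactions without marginal effects are invisible to greedy searches. Logic decision trees (logicDT) are therefore fitted by a global search. Their importance measures, however, are computed from a bagged ensemble of greedy fits, in the hope that resampling makes up for the greediness. We ask how many bagging iterations and how many observations this procedure needs to identify a pure interaction among $p$ binary predictors. We determine both numbers up to factors $p^{o(1)}$, for every interaction order, model size and resampling fraction. For a two-way interaction and the ordinary bootstrap, the thresholds are $p$ iterations and $p^{4\sqrt2-5}\approx p^{0.657}$ observations for the permutation-based interaction importance. The importance of single variables needs $p^{2\sqrt2-2}\approx p^{0.828}$ observations. The required sample size has a phase transition in the size of the resamples. For an interaction of order $k$, polylogarithmically many observations suffice if the resampling fraction is below $1/(4k(k-1))$, and polynomially many are necessary if it is above this value.

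**Keywords** Bagging · Decision trees · Variable importance measures · Pure interactions · Moderate deviations

## 1 Introduction

In genetic association studies, a few variants may jointly influence an outcome although none of them is associated with it individually. Such interactions are one motivation for logicDT, a procedure proposed by Lau et al. (2024) that searches for Boolean terms by simulated annealing and fits a decision tree to them.

To measure the importance of interactions, Lau et al. use bagging. Since annealing on every resample is slow, they replace it with a greedy search and suggest that the variation between resamples might compensate for local optima. A pure interaction is the natural test of this suggestion, as a greedy search can only reach it by chance.

In this article, we ask how many resamples are needed before one of the fits finds the interaction, and how many observations are needed before it is ranked first. The difficulty is that all resamples come from the same data set. Noise predictors that happen to look good in this data set are selected repeatedly, and they also look good out of bag. The interaction is found rarely and must outweigh them. We compute the exact polynomial order of both sides of this competition.

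Section 2 reviews related work. The number of bagging iterations is determined in Sect. 3 and the sample size in Sect. 4. Sections 5 and 6 discuss and summarize the results. The proofs follow in three appendices.

## 2 Background and related work

### 2.1 logicDT

A logicDT *state* is a set of at most `max_conj` conjunctions with at most `max_vars` variables in total. Its score is the training error of a tree that splits on these conjunctions. Neighboring states arise by adding, removing, exchanging or negating one variable, or by adding or removing a term consisting of one variable.

Lau et al. (2024) prove consistency of the annealing version for fixed $p$. They also define an *interaction VIM* (variable importance measure), which corrects the joint importance of a set of predictors for the importances of its subsets. The bagged version and the interaction VIM are evaluated empirically.

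### 2.2 Greedy trees and pure interactions

Wright et al. (2016) and Blum et al. (2024) document in simulations that random forests miss interactions with weak marginal effects. Tan et al. (2024) prove that greedy trees and forests need $\exp(\Omega(p))$ observations to *predict* a pure interaction of uniform binary predictors. Their argument couples the greedy tree to a randomly grown one. It leaves open whether the few successful members of a large ensemble can reveal the interaction through an importance ranking. Behr et al. (2022) prove that interactions can be recovered from a forest, in a model in which the interacting variables have marginal effects.

### 2.3 Selection frequencies under resampling

Stability selection bounds the expected number of noise variables whose selection frequency exceeds a threshold (Meinshausen & Bühlmann, 2010; Shah & Samworth, 2013). Beinrucker et al. (2016) extend it to smaller subsamples. In our problem, all frequencies tend to zero, including that of the signal, so that their exact orders are required. To our knowledge, matching upper and lower thresholds for ranking a pure interaction by an out-of-bag importance have not been obtained before.

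Three ideas in our proofs have precedents. The exponent $(1-\rho)/(1+\rho)$ is known from the probability that two $\rho$-correlated Gaussian vectors have the same largest coordinate (e.g., Andoni et al., 2015). A first moment that must be truncated at the most extreme configuration present is familiar from the random energy model (Derrida, 1981). Lemma 5 controls a sum over subsets through its conditional expectations, in the spirit of Kim and Vu (2000).

## 3 Bagged greedy search

### 3.1 Preliminaries

Let $X_1,\dots,X_p$ be independent binary predictors with $q_j=\mathbb P(X_j=1)\in[q_0,1-q_0]$ for a fixed $q_0>0$, and let $Y\in[0,1]$ be the outcome. A set $K$ of $k\ge2$ predictors forms a *pure interaction* if

- the predictors outside $K$, called *noise predictors*, are independent of $(Y,X_K)$,
- $Y$ is independent of $X_A$ for every proper subset $A$ of $K$, and
- $\mathbb E[Y\mid X]$ is not constant.

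We assume that there is such a set. With $\phi_j=(X_j-q_j)/\sqrt{q_j(1-q_j)}$ and $\phi_T=\prod_{j\in T}\phi_j$, it follows that
$$\mathbb E[Y\mid X]=\pi+\beta\phi_K,\qquad \beta\neq0 .$$
A noisy XOR of two uniform predictors is the simplest example.

The data consist of $n$ independent observations. Each resample consists of $M=\lfloor\tau n\rfloor$ draws with replacement, where $\tau=1$ gives the ordinary bootstrap. Probability and expectation given the data are denoted by $\mathbb P^*$ and $\mathbb E^*$.

We let $p\to\infty$ while $k$, $\tau>0$, the law of $(Y,X_K)$ and the model size $m$ introduced below are fixed. Throughout, $n\ge(\log p)^8$. No upper bound on $n$ is imposed. "With high probability" (w.h.p.) means with probability tending to one.

### 3.2 The fitting procedure

As in the bagging experiments of Lau et al. (2024, Table 1), we set `max_vars` = `max_conj` = $m$, and we assume $m\ge k$. Trees are fully grown. The score is the in-bag mean squared error (MSE) or, for a binary outcome, the deviance.

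The search starts with the best single predictor and moves to the best neighbor as long as this strictly improves the score. Ties are resolved in favor of adding a term, and otherwise by a fixed ordering. The number of moves is not limited.

Refining a partition never worsens the score. Adding a predictor as a new term is therefore at least as good as inserting it into a conjunction or exchanging it for another predictor. Moves that bring in no new predictor cannot improve a state of single predictors. Hence, every visited state is a set of single predictors, and interactions are represented by the tree. The search adds predictors while it has fewer than $m$, and afterwards exchanges them. We denote its final set by $\hat S$.

### 3.3 The number of bagging iterations

Write $x_+=\max(x,0)$ and define
$$\rho=\sqrt{\frac{\tau}{1+\tau}},\qquad \lambda=\frac{1-\rho}{1+\rho},\qquad \gamma=k-1+\frac{\big(\rho\sqrt m-\sqrt{m-k+1}\big)_+^2}{1-\rho^2}.$$
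Here, $\rho$ is the limiting correlation between a mean over the data and the same mean over a resample. Let
$$Q=\mathbb P^*(K\subseteq\hat S),\qquad Q_0(Z)=\mathbb P^*(Z\subseteq\hat S,\ K\not\subseteq\hat S).$$
The first theorem, proven in Appendix 2, determines how often the interaction and its strongest competitors are selected.

**Theorem 1** (Selection probabilities) *Let $\eta>0$ and $1\le d\le m$. Then, w.h.p.,*
$$p^{-\gamma-\eta}\le Q\le p^{-\gamma+\eta}\qquad\text{and}\qquad p^{-d\lambda-\eta}\le\max_{|Z|=d}Q_0(Z)\le p^{-d\lambda+\eta}.$$
*The last lower bound holds for a set of noise predictors.*

Given the data, the bagging iterations are independent. This yields the following consequence.

**Corollary 1** (Number of bagging iterations) *If $B\ge p^{\gamma+\eta}$ models are fitted, then w.h.p. one of them contains $K$. If $B\le p^{\gamma-\eta}$, then w.h.p. none does, however large $n$ is.*

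For comparison, a search started at a random set of $m$ predictors begins with $k-1$ members of $K$ with probability of order $p^{-(k-1)}$, and then finds $K$. Bagging matches this rate if and only if $m\ge(1+\tau)(k-1)$. For the ordinary bootstrap and $m=k$, we obtain $\gamma=(\sqrt{2k}-1)^2$, which is almost twice the exponent of random restarts for large $k$.

## 4 Variable importance measures

### 4.1 The interaction VIM

For one fitted model, let $e(A)$ be its out-of-bag MSE after the predictors in $A$ have been permuted separately, averaged over all permutations. For a binary outcome, this is the Brier score. The interaction VIM of Lau et al. (2024, Sect. 4.2) for a nonempty set $Z$ is
$$V(Z)=\sum_{A\subseteq Z}(-1)^{|A|+1}e(A).$$
For $|Z|=1$, this is the permutation importance of Breiman (2001). As in random forests, the values $V_1(Z),\dots,V_B(Z)$ of the individual models are averaged,
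$$\mathrm{VIM}(Z)=\frac1B\sum_{b=1}^BV_b(Z).$$
We allow $B=\infty$, meaning $\mathrm{VIM}(Z)=\mathbb E^*V(Z)$. If no observation is out of bag, we set $V=0$.

### 4.2 The required sample size

Lau et al. recommend comparing importances of the same order. The next theorem, proven in Appendix 3, states when this comparison is correct.

**Theorem 2** (Sample size threshold) *Let $1\le d\le k$, $\eta>0$ and $B\ge p^{\gamma+\eta}$, and put*
$$\nu_d=\gamma-d\lambda .$$

*(a) If $n\ge p^{\nu_d+\eta}$, then w.h.p. every $d$-element subset of $K$ has a larger VIM than every $d$-element set not contained in $K$.*

*(b) If $n\le p^{\nu_d-\eta}$, then w.h.p. some set of $d$ noise predictors has a larger VIM than every $d$-element subset of $K$.*

Informally, a subset of $K$ receives a constant importance in a fraction $p^{-\gamma}$ of the models. The luckiest noise set receives an importance of about $1/n$ in a fraction $p^{-d\lambda}$. Part (b) requires in addition that these small contributions do not cancel.

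### 4.3 The size of the resamples

Smaller resamples are less correlated with the data set, which weakens the advantage of lucky noise predictors.

**Corollary 2** (Critical resampling fraction) *Let $B\ge p^{\gamma+\eta}$ for some $\eta>0$, and put*
$$\tau_k=\frac1{4k(k-1)} .$$
*If $\tau<\tau_k$, then $n\ge(\log p)^8$ observations suffice for $K$ to be ranked first among all $k$-element sets w.h.p. If $\tau>\tau_k$, then $\nu_k>0$, so that polynomially many observations are necessary. For $d<k$, it holds that $\nu_d>0$ for every $\tau$.*

*Proof* The inequality $\tau<\tau_k$ is equivalent to $\rho<1/(2k-1)$, and thus to $k\lambda>k-1$. It implies $\rho^2\le1/k\le(m-k+1)/m$, so that $\gamma=k-1$ and $\nu_k<0$. Theorem 2(a) then applies with a sufficiently small $\eta$. The other statements follow from $\gamma\ge k-1$ and $\lambda<1$. □

Table 1 lists some values of the exponents.

**Table 1** Exponents of $p$ in the thresholds. A negative value means that $(\log p)^8$ observations suffice

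| $k$ | $m$ | $\tau$ | Iterations, $\gamma$ | Observations, single-variable VIM, $\nu_1$ | Observations, interaction VIM, $\nu_k$ |
|---|---|---|---|---|---|
| 2 | $\ge2$ | 1 | 1 | 0.828 | 0.657 |
| 2 | $\ge2$ | 1/3 | 1 | 0.667 | 0.333 |
| 2 | $\ge2$ | 1/15 | 1 | 0.400 | −0.200 |
| 3 | 3 | 1 | 2.101 | 1.929 | 1.586 |
| 3 | $\ge4$ | 1 | 2 | 1.828 | 1.485 |
| 3 | $\ge3$ | 1/35 | 2 | 1.286 | −0.143 |

**Remark 1** The *logic VIM* of Lau et al. averages the prediction over both values of each predictor in $A$ instead of permuting it. Theorem 2(a) also holds for this measure if $q_j\in[0.1,0.9]$ for all $j\in K$ (see Appendix 3).

## 5 Discussion

Bagging does allow a greedy search to find a pure interaction, but it saves no computation in this setting. Each fit evaluates at least $p$ states, so that $p^\gamma$ fits cost at least as much as examining all $k$-element sets. The results also give a theoretical argument for the interaction VIM. It needs polynomially fewer observations than the importance of single variables, and for small resamples it needs only polylogarithmically many.

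The lower bound in Theorem 2 is caused by averaging over all models, not by a lack of information. Suppose that $B\ge p^{\gamma+\eta}$ is polynomial in $p$ and that $V(Z)$ is averaged only over the models containing $Z$. By Corollary 1 and Lemmas 1 and 6, the set $K$ then receives $2\beta^2+o(1)$ and every other selected $k$-element set receives $o(1)$, w.h.p. and for every $\tau$.

The analysis is limited to one pure interaction, independent predictors and fully grown trees. It does not cover `max_vars` > `max_conj` or importances based on the AUC. Theorem 2(b) is proven only for the permutation VIM. The factors $p^{o(1)}$ may matter for moderate $p$, and the critical values themselves are not treated.

## 6 Conclusion

Bagged logicDT identifies a pure interaction of order $k$ at the thresholds of $p^{\gamma}$ bagging iterations and $p^{\gamma-k\lambda}$ observations. The ordinary bootstrap requires a polynomial sample size. Resamples with a fixed fraction below $1/(4k(k-1))$ remove this requirement.

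## Appendix 1: Moderate deviations and the greedy search

This appendix provides the tools used for both theorems. Positive constants $c,C$ may change between occurrences. A probability is *negligible* if it is $O(p^{-c})$ for every $c$. By Markov's inequality, the $\mathbb P^*$-probability of a negligible event is w.h.p. below any fixed power of $p$, as is its relative frequency among the $B$ resamples.

A set $A$ is *null* if $|A|\le m$ and $K\not\subseteq A$. In this case, $Y$ and the $X_j$, $j\in A$, are mutually independent. Put
$$\sigma^2=\operatorname{Var}Y,\quad \tilde Y=\frac{Y-\pi}{\sigma},\quad \psi_T=\tilde Y\phi_T,\quad a=\sqrt{\frac n{2\log p}},\quad \Delta=\frac{\log p}{\sqrt n}.$$
Note that $a^2\Delta^3\to0$. For null $S$, the $\psi_T$ with $T\subseteq S$ are centered and orthonormal.

Let $N_i$ be the multiplicity of observation $i$ in the resample, and let $n_0$ be the number of out-of-bag observations. Conditioning on the resample means conditioning on $(N_i)$. The means $P_{\rm all},P_{\rm in},P_{\rm out}$ have the form $n^{-1}\sum_i\omega_if_i$, with weights $\omega_i$ equal to $1$, $nN_i/M$ and $n\mathbb 1(N_i=0)/n_0$, respectively. Define
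$$z_T=aP_{\rm all}\psi_T,\qquad w_T=\rho aP_{\rm in}\psi_T,\qquad r_T=aP_{\rm out}\psi_T .$$
For $A\subseteq S$, let $w(S\mid A)$ be the vector of all $w_T$ with $T\subseteq S$ and $T\not\subseteq A$, and let $w(S)=w(S\mid\emptyset)$. The same notation is used for $z$ and $r$.

For $|A|\le m$, let $R_A$ be the event that the following conditions hold for all functions $f=\tilde Y^s\mathbb 1(X_A=x)$ with $s\in\{0,1,2\}$.

- **(R1)** $\max_iN_i\le n^{1/8}$, and $nM^{-2}\sum_iN_i^2$ and $n/n_0$ are within $n^{-1/8}$ of $\rho^{-2}$ and $e^\tau$, respectively.
- **(R2)** $P_{\rm all}f$ is within $\Delta$ of $\mathbb Ef$.
- **(R3)** $P_{\rm in}f$ and $P_{\rm out}f$ are within $\Delta$ of $\mathbb Ef$, and $|n^{-1}\sum_iN_i^2(f_i-\mathbb Ef)|\le n^{-1/8}$.

Let $R$ be the intersection of all $R_A$.

**Lemma 1** (Regularity) *The complement of $R$ is negligible.*

*Proof* For $t=\lceil n^{1/8}\rceil\ge\log p$, we have $\mathbb P(\max N_i\ge t)\le n\tau^t/t!$. This is negligible even after multiplication by $M^2$. Moreover, $\mathbb E\sum N_i^2=M+M(M-1)/n$ and $\mathbb En_0=ne^{-\tau}+O(1)$. The bounded differences inequality, applied to $n_0$ and to $\sum\min(N_i,t)^2$, gives the rest of (R1) with an additional failure probability of at most $Ce^{-c\sqrt n}$.

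The other conditions follow from Hoeffding's inequality. It is applied given the data for $P_{\rm in}$, and given the resample for $P_{\rm out}$ and for the last sum, where $\sum N_i^4\le Cn^{5/4}$ under (R1). Each failure probability is at most $Ce^{-c\log^2p}$, and there are $O(p^m)$ functions $f$. □

We say that a random vector $U$ *has rate* $I$ if $\mathbb P(U\in F)\le p^{-\inf_FI+o(1)}$ for closed sets $F$ and $\mathbb P(U\in O)\ge p^{-\inf_OI-o(1)}$ for open sets $O$. Varadhan's upper bound (Dembo & Zeitouni, 1998, Sect. 4.3) then states that, for bounded continuous $g$ and closed $F$,
$$\mathbb E\big[\mathbb 1(U\in F)\,p^{-g(U)}\big]\le p^{-\inf_F(I+g)+o(1)}. \tag{1}$$

**Lemma 2** (Moderate deviations) *Let $S$ be null and $A\subsetneq S$. The following statements hold uniformly in the sets and in the values conditioned on.*

*(a) Condition on the resample and on data columns that include $Y$ and $X_A$ and are jointly independent of $X_{S\setminus A}$. Under (R2) for $A$, the vector $z(S\mid A)$ has rate $\|\cdot\|^2$. On $R_A$, so does $w(S\mid A)$.*

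*(b) Condition on the data. Under (R2) for $S$, the vector $w(S)-\rho z(S)$ has rate $\|\cdot\|^2/(1-\rho^2)$.*

*(c) Unconditionally, $(z(S),w(S))$ has rate*
$$I(z,w)=\|z\|^2+\frac{\|w-\rho z\|^2}{1-\rho^2}=\|w\|^2+\frac{\|z-\rho w\|^2}{1-\rho^2},$$
*and $(z(S),w(S),r(S))$ has rate*
$$J(z,w,r)=I(z,w)+\frac{1}{e^\tau-1-\tau}\Big\|r-\frac{z-\rho w}{1-\rho^2}\Big\|^2 .$$

*Proof* Let $U=(2n\log p)^{-1/2}\sum_iU_i$ with independent centered vectors $U_i$ of fixed dimension. Suppose that $\|U_i\|\le Cn^{1/8}$ and that $n^{-1}\sum\operatorname{Cov}U_i$ tends to a positive definite matrix $\Sigma$. Since $n^{1/8}\sqrt{\log p/n}\to0$, a Taylor expansion gives
$$\frac{\log\mathbb E\,p^{\langle t,U\rangle}}{\log p}\longrightarrow\frac14t^\top\Sigma t .$$
By the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Sect. 2.3), $U$ has rate $u^\top\Sigma^{-1}u$. This holds along every sequence of such arrays, which gives the uniformity. It remains to identify $\Sigma$.

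In (a), the $\psi_T$ with $T\not\subseteq A$ are conditionally centered. Their conditional covariances are
$$\mathbb 1(T\setminus A=T'\setminus A)\,\tilde Y^2\phi_{T\cap A}\phi_{T'\cap A}.$$
By the regularity conditions, their averages with weights $1$ or $(\rho nN_i/M)^2$ tend to $\mathbb 1(T=T')$.

In (b), the summands are the $M$ draws, and $\Sigma$ is $\rho^2/\tau=1-\rho^2$ times the identity.

In (c), condition on a resample satisfying (R1), which fails with negligible probability. Different sets $T$ are uncorrelated, and the block of $\Sigma$ for $(z_T,w_T,r_T)$ is
$$\begin{pmatrix}1&\rho&1\\ \rho&1&0\\ 1&0&e^\tau\end{pmatrix}.$$
Regressing the second coordinate on the first, and the third on the first two, yields $I$ and $J$. □

We now express the search in these coordinates. Let $G(S)$ be the improvement of the score of $S$ over that of the empty set, multiplied by $\rho^2a^2/\sigma^2$ for the MSE and by $\rho^2a^2/M$ for the deviance.

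**Lemma 3** (Behavior of the search)

*(a) On $R$, it holds that $G(S)=\|w(S)\|^2+o(1)$ uniformly over null sets $S$.*

*(b) On $R$, a search that visits a set with $k-1$ members of $K$ ends with $K\subseteq\hat S$.*

*(c) For every $\varepsilon>0$, outside a negligible event, every visited null set $S$ satisfies $\|w(S)\|^2\ge|S|-\varepsilon$.*

*Proof* (a) Write $\mathbb 1_x=\mathbb 1(X_S=x)$. The improvement in MSE, divided by $\sigma^2$, is
$$\sum_x\frac{(P_{\rm in}\tilde Y\mathbb 1_x)^2}{P_{\rm in}\mathbb 1_x}-(P_{\rm in}\tilde Y)^2 .$$
The numerators are $O(\Delta^2)$, so that replacing the denominators by $\mathbb P(X_S=x)$ causes an error of $O(\Delta^3)$. By Parseval's identity, the result is $\sum_{\emptyset\ne T\subseteq S}(P_{\rm in}\psi_T)^2$.

The improvement in deviance, divided by $M$, is $2\sum_x(P_{\rm in}\mathbb 1_x)\,\mathrm{KL}(\bar Y_x\|\bar Y)$, where $\bar Y_x$ and $\bar Y$ are the in-bag means. As these equal $\pi+O(\Delta)$, a Taylor expansion gives the same expression up to $O(\Delta^3)$.

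(b) For null sets, $G=O(a^2\Delta^2)=o(a^2)$. For $S\supseteq K$, the improvement in MSE is $\beta^2+O(\Delta)$. Thus $G(S)\ge ca^2$, by Pinsker's inequality also for the deviance. A set with exactly $k-1$ members of $K$ has a neighbor containing $K$, obtained by an addition or, if it has $m\ge k$ elements, by exchanging a noise predictor. Hence, the next set and all later ones contain $K$.

(c) Let $A$ be null with $|A|<m$, and condition on the resample, $Y$ and $X_A$. On $R_A$, the noise predictors $v\notin A$ independently satisfy $\|w(A\cup\{v\}\mid A)\|^2>1-\varepsilon/(2m)$ with probability at least $p^{-1+c}$. Outside a negligible event, every such $A$ therefore has such a $v$. By (a), each addition then raises $G$ by at least $1-\varepsilon/(2m)-o(1)$. Exchanges also raise $G$, and the claim follows from (a). □

## Appendix 2: Selection probability proof

We begin with the lower bounds of Theorem 1, for which we prescribe a path of the search. Divide the noise predictors into $m$ blocks of size at least $p/(2m)$. In what follows, $v_l$ always belongs to block $l$.

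For $Z=\{v_1,\dots,v_d\}$, let $\theta^Z$ be the vector indexed by the nonempty subsets of $Z$ that equals $1$ at $\{v_1\},\dots,\{v_{d-1}\}$ and $Z$, and $0$ elsewhere. Thus $\|\theta^Z\|^2=d$. We call $Z$ *$\delta$-lucky* if $\|z(Z)-\theta^Z\|\le\delta$.

**Lemma 4** (Lower bounds) *Let $\eta,\delta_0>0$ and $1\le d\le m$. W.h.p., $Q\ge p^{-\gamma-\eta}$, and some $\delta_0$-lucky set $Z$ of size $d$ satisfies $Q_0(Z)\ge p^{-d\lambda-\eta}$.*

*Proof* We consider null sets $S=K_0\cup\{v_1,\dots,v_j\}$ of size $m$, with a target $\zeta$ for $z(S)$ and a target $\theta$ for $w(S)$. Unspecified coordinates are zero.

*Pattern I.* Let $K_0$ be a fixed set of $k-1$ members of $K$, and let $j=m-k+1$. Put $\theta_{\{v_l\}}=1$ and $\theta_{\{v_l,u\}}=j^{-1/2}$ for all $l$ and all $u\in K_0$. Put $\zeta=t\theta$ with $t=\min(\rho,\sqrt{j/m})$, and let $O=S\cup K$.

*Pattern II.* Let $K_0=\emptyset$, $j=m$ and $Z=\{v_1,\dots,v_d\}$. On the subsets of $Z$, put $\theta=\zeta=\theta^Z$. For $l>d$, put $\theta_{\{v_l\}}=1$ and $\zeta_{\{v_l\}}=\rho$. Let $O=S$.

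For $\varepsilon\in[0,1]$, define
$$\kappa_\varepsilon=I(\zeta,(1+\varepsilon)\theta)-j .$$
In both patterns, $\|\theta\|^2=m$. The second formula for $I$ gives $\kappa_0=m-j+m(\rho-t)^2/(1-\rho^2)=\gamma$ in Pattern I and $\kappa_0=d\lambda$ in Pattern II. Fix $\varepsilon>0$ with $\kappa_\varepsilon<\kappa_0+\eta$. Let $0<\delta\le\min(\delta_0,\varepsilon/4)$ be small.

*Step 1: Many sets match the first target.* Call $S$ *matching* if $\|z(S)-\zeta\|\le\delta$. Let $A_l=K_0\cup\{v_1,\dots,v_l\}$, and let $\zeta^{(l)}$ be the part of $\zeta$ corresponding to $z(A_l\mid A_{l-1})$. In both patterns, $0<\|\zeta^{(l)}\|\le1$.

Condition on $Y$ and $X_{A_{l-1}}$. By Lemma 2(a), the candidates $v_l$ independently satisfy
$$\|z(A_l\mid A_{l-1})-\zeta^{(l)}\|<\delta/(m+1)$$
with probability at least $p^{-\|\zeta^{(l)}\|^2+c}$, where $c=c(\delta)>0$. By a Chernoff bound, outside a negligible event, every $A_{l-1}$ has at least $p^{1-\|\zeta^{(l)}\|^2}$ such continuations. Also, $z(K_0)\to0$ in probability.

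Thus, w.h.p., there is a family $\mathcal S$ of at least $p^{j-\|\zeta\|^2}$ matching sets. In Pattern II, only one continuation is needed in each of the first $d$ steps. All members of $\mathcal S$ can therefore be chosen with the same $Z$, which is $\delta_0$-lucky.

*Step 2: Resamples reach the second target.* Let $E_S$ be the event $\|w(S)-(1+\varepsilon)\theta\|\le2\delta$. For matching $S$, it occurs whenever $w(S)-\rho z(S)$ is within $\delta$ of $(1+\varepsilon)\theta-\rho\zeta$. By Lemma 2(b), w.h.p.,
$$\sum_{S\in\mathcal S}\mathbb P^*(E_S)\ge p^{-\kappa_\varepsilon-o(1)}. \tag{2}$$

*Step 3: Other predictors rarely interfere.* Call $S$ *blocked* if
$$\|w(A\cup\{v\}\mid A)\|^2\ge1+\varepsilon/2$$
for some null $A\subseteq O$ with $|A|<m$ and some $v\notin O$. In both patterns, $A\cup\{v\}$ is null and $X_v$ is independent of $(Y,X_O)$. Given the resample, $Y$ and $X_O$, Lemma 2(a) and a union bound show that $S$ is blocked with probability at most $p^{-\varepsilon/3}$, provided that the events $R_A$ hold. With Lemma 2(c), this gives
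$$\mathbb E\sum_{S\text{ matching}}\mathbb P^*(E_S,\ S\text{ blocked})\le p^{-\kappa_\varepsilon+C\delta-\varepsilon/3+o(1)} .$$
Choose $\delta$ with $C\delta<\varepsilon/6$. By Markov's inequality, (2) remains true w.h.p. for the events $E_S'=E_S\cap R\cap\{S\text{ not blocked}\}$.

*Step 4: The search follows the pattern.* Assume $E'_S$. By Lemma 3(a), the gain in $G$ from adding $v$ to $A$ is $\|w(A\cup\{v\}\mid A)\|^2+o(1)$ whenever $A\cup\{v\}$ is null. We omit these $o(1)$ terms below and use $(1+\varepsilon-2\delta)^2\ge1+\varepsilon$.

In Pattern I, let the current set $A\subseteq O$ contain at most $k-2$ members of $K$, so that $|A|<m$. If some $v_l$ is missing from $A$, its gain is at least $w_{\{v_l\}}^2\ge1+\varepsilon$. Otherwise, a missing $u\in K_0$ has a gain of at least $\sum_lw_{\{v_l,u\}}^2\ge1+\varepsilon$. Predictors outside $O$ gain at most $1+\varepsilon/2$. The search thus keeps adding elements of $O$ until it has $k-1$ members of $K$, and $K\subseteq\hat S$ by Lemma 3(b).

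The events $E_S'$ of Pattern I are disjoint. Indeed, if $S'\neq S$ and $E_{S'}$ occurs, a predictor in $S'\setminus S$ blocks $S$ with $A=\emptyset$.

In Pattern II, let $A\subsetneq S$. A missing $v_l$ with $l\ne d$ gains at least $w_{\{v_l\}}^2\ge1+\varepsilon$. If only $v_d$ is missing, it gains at least $w_Z^2\ge1+\varepsilon$. The search therefore reaches $S$. Removing an element of $S$ loses at least $1+\varepsilon$, while its replacement gains at most $1+\varepsilon/2$. Hence $\hat S=S$, and the events $E_S'$ are again disjoint.

Summing their probabilities proves both claims. □

The upper bound for $Q_0$ must hold for all $Z$ at once and for searches of any length. We obtain it from the final set alone. Define the *deficit* $D(A)=(|A|-\|w(A)\|^2)_+$ and the function
$$F_s(x)=\frac{(x-\rho\sqrt s)_+^2}{1-\rho^2}+(s-x^2)_+,\qquad x\ge0 .$$
Differentiation shows that $F_s$ strictly decreases up to $\sqrt s$ and strictly increases afterwards. Its minimum is $F_s(\sqrt s)=s\lambda$.

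**Lemma 5** (Upper bounds) *Let $\eta>0$ and $1\le d\le m$.*

*(a) If $Z$ is null and the event $E$ is determined by the resample and the columns $Y$ and $X_Z$, then, up to a negligible term,*
$$\mathbb P(E,\ Z\subseteq\hat S,\ \hat S\text{ null})\le p^{\eta}\,\mathbb E\big[\mathbb 1_E\,p^{-D(Z)}\big].$$

*(b) W.h.p., $Q_0(Z)\le p^{-d\lambda+\eta}$ for all $Z$ of size $d$.*

*Proof* We may assume that $Z$ is null, as otherwise $Q_0(Z)=0$. Fix a small $\varepsilon>0$. For null $S\supseteq Z$, let $H_S$ be the event that, for all $A$ with $Z\subseteq A\subseteq S$, the event $R_A$ holds and
$$\|w(S\mid A)\|^2\ge|S\setminus A|+D(A)-\varepsilon. \tag{3}$$

Suppose that $\hat S$ is null and contains $Z$. Exclude the negligible events of Lemmas 1 and 3(c), which do not depend on $Z$. Choose $S$ minimal with $Z\subseteq S\subseteq\hat S$ and $\|w(S)\|^2\ge|S|-\varepsilon$. For $Z\subseteq A\subsetneq S$, minimality gives $D(A)=|A|-\|w(A)\|^2$, and (3) follows by subtraction. For $A=S$, (3) states that $D(S)\le\varepsilon$, which also holds. Thus some $H_S$ occurs.

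Under the conditioning of Lemma 2(a), for $Z\subseteq A\subseteq S$ and large $p$,
$$\mathbb P(H_S\mid\cdots)\le p^{-|S\setminus A|-D(A)+2\varepsilon}. \tag{4}$$
The tail bound is uniform in the threshold in (3), since this threshold is bounded and can be rounded down to a finite grid. For $A=S$, (4) is immediate. Taking $A=Z$ and summing over the $O(p^{i})$ sets $S$ with $|S\setminus Z|=i$, for each $i\le m$, proves (a).

For (b), call a null set $A$ *tame* if it satisfies (R2) and $\|z(A)\|\le\sqrt{|A|}+\varepsilon$. By Lemma 2(c) and a union bound, w.h.p. all null sets are tame. For tame $A$ of size $s$ and $\xi=\|w(A)-\rho z(A)\|$, we have
$$D(A)\ge\big(s-(\rho\sqrt s+\xi)^2\big)_+-C\varepsilon .$$
Lemma 2(b) and (1) therefore give
$$\mathbb E^*p^{-D(A)}\le p^{-\min F_s+C\varepsilon}=p^{-s\lambda+C\varepsilon}. \tag{5}$$

Put $h(S)=\mathbb 1(\text{all subsets of }S\text{ are tame})\,\mathbb P^*(H_S)$. This is a function of the columns $Y$ and $X_S$. We bound the $\ell$th moment of $\sum_Sh(S)$, where the sum runs over null $S\supseteq Z$.

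Fix $S_1,\dots,S_{\ell-1}$ and let $U=K\cup Z\cup S_1\cup\dots\cup S_{\ell-1}$. For a further set $S$, put $A=S\cap U$. The predictors in $S\setminus A$ are noise and are independent of $(Y,X_U)$. By Fubini's theorem, (4), (5) and $|A|\ge d$,
$$\mathbb E[h(S)\mid Y,X_U]\le p^{-|S\setminus A|-d\lambda+C\varepsilon}.$$
There are at most $2^{|U|}p^i$ sets $S$ with $|S\setminus U|=i$. Summing over $S$ and iterating yields
$$\mathbb E\Big(\sum_Sh(S)\Big)^\ell\le C_\ell\,p^{\ell(-d\lambda+C\varepsilon)},$$
where $C$ does not depend on $\ell$. The sum thus exceeds $p^{-d\lambda+(C+1)\varepsilon}$ with probability at most $C_\ell p^{-\ell\varepsilon}$. Choosing $\varepsilon<\eta/(C+1)$ and $\ell>d/\varepsilon$, a union bound over $Z$ proves (b). □

*Proof of Theorem 1* By Lemmas 4 and 5(b), only the upper bound for $Q$ remains.

Each move brings in one predictor. A search that finds $K$ therefore visits a null set $S$ with exactly $k-1$ members of $K$ and $j$ noise predictors, where $0\le j\le m-k+1$. Put $L=k-1+j$. By Lemma 3(c), $\|w(S)\|^2\ge L-\varepsilon$ outside a negligible event.

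There are $O(p^j)$ such sets, so that w.h.p. all of them satisfy $\|z(S)\|^2\le j+\varepsilon$. On this event, $Q$ is bounded, up to a term with negligible expectation, by
$$\sum_j\sum_S\mathbb 1\big(\|z(S)\|^2\le j+\varepsilon\big)\,\mathbb P^*\big(\|w(S)\|^2\ge L-\varepsilon\big).$$
Since $I(z,w)\ge\|w\|^2+(\rho\|w\|-\|z\|)_+^2/(1-\rho^2)$, Lemma 2(c) bounds the expectation of the $j$th inner sum by $p^{-\gamma_j(\varepsilon)+o(1)}$, where
$$\gamma_j(\varepsilon)=k-1-\varepsilon+\frac{\big(\rho\sqrt{L-\varepsilon}-\sqrt{j+\varepsilon}\big)_+^2}{1-\rho^2}.$$
The quantity $\rho\sqrt{k-1+j}-\sqrt j$ decreases in $j$, so that $\min_j\gamma_j(0)=\gamma$. Taking $\varepsilon$ small and applying Markov's inequality completes the proof. □

## Appendix 3: Sample size proof

To prove Theorem 2, we first compute the contribution of a single model. Note that $V(Z)$ is bounded. It vanishes unless $Z\subseteq\hat S$, because otherwise the terms of its alternating sum cancel in pairs. Put
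$$W(Z)=\sum_{T:\,Z\subseteq T\subseteq\hat S}w_Tr_T .$$

**Lemma 6** (Importance in one model) *On $R$, the following statements hold uniformly over nonempty $Z\subseteq\hat S$. If $K\subseteq\hat S$, then*
$$V(Z)=2\beta^2\,\mathbb 1(Z\subseteq K)+O(\Delta).$$
*If $\hat S$ is null, then*
$$V(Z)=\frac{2\sigma^2}{\rho a^2}\big(W(Z)+o(1)\big)=O(\Delta^2).$$

*Proof* Write the fitted tree as $\pi+\sigma\sum_{T\subseteq\hat S}c_T\phi_T$. Averaging over the permutations amounts to drawing the predictors in $A$ independently from their out-of-bag marginals. The resulting cell probabilities are within $O(\Delta)$ of the true ones. Hence,
$$\frac{e(A)}{\sigma^2}=P_{\rm out}\tilde Y^2-2\sum_Tc_T\,(P_{\rm out}\psi_{T\setminus A})\prod_{j\in T\cap A}P_{\rm out}\phi_j+\big(1+O(\Delta)\big)\sum_Tc_T^2 .$$

If $\hat S$ is null, then $c_T=P_{\rm in}\psi_T+O(\Delta^2)$, and every factor in the middle sum is $O(\Delta)$. If $K\subseteq\hat S$, then $c_T$ and $P_{\rm out}\psi_T$ both equal $(\beta/\sigma)\mathbb 1(T=K)+O(\Delta)$. Up to a term that does not depend on $A$, we thus have
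$$e(A)=-2\sigma^2\sum_{T\cap A=\emptyset}c_T\,P_{\rm out}\psi_T,$$
with an error of $O(\Delta^3)$ in the first case and $O(\Delta)$ in the second. The identity $\sum_{A\subseteq Z\setminus T}(-1)^{|A|}=\mathbb 1(Z\subseteq T)$ gives both claims. □

The next lemma rules out cancellation for lucky sets.

**Lemma 7** (Lucky sets remain good out of bag) *There are $\delta,c_0>0$ such that, w.h.p., every $\delta$-lucky set $Z$ of size $d$ satisfies*
$$\mathbb P^*\big(Z\subseteq\hat S,\ \hat S\text{ null},\ W(Z)<1/4\big)\le p^{-d\lambda-c_0}.$$

*Proof* Fix $Z=\{v_1,\dots,v_d\}$. Let $E_0$ be the event that $Z$ is $\delta$-lucky, $Z\subseteq\hat S$ and $\hat S$ is null. Put $b=2\sqrt m$. If $E_0$ occurs and $W(Z)<1/4$, then one of the following events occurs.

- $E_1$: $w_Zr_Z\le1/2$.
- $E_2$: $|w_T|\ge b$ for some nonempty null $T$.
- $E_3$: $|r_T|\ge2^{-m-2}/b$ for some $T$ with $Z\subsetneq T\subseteq\hat S$.

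We show that, for small $\delta$, each $\mathbb P(E_0\cap E_i)$ is at most $p^{-d-d\lambda-c}$.

*Case 1.* At $z=\theta^Z$, we have
$$J(z,w,r)+(d-\|w\|^2)_+\ge d+F_d(\|w\|)\ge d+d\lambda. \tag{6}$$
Equality throughout forces $w=\theta^Z$ and $r=\theta^Z/(1+\rho)$. At this point, $w_Zr_Z=1/(1+\rho)>1/2$. The left-hand side of (6) is continuous and has compact sublevel sets. There is thus a $c_1>0$ such that, for all small $\delta$, its infimum over $\{\|z-\theta^Z\|\le\delta,\ w_Zr_Z\le1/2\}$ is at least $d+d\lambda+c_1$. Lemmas 5(a) and 2(c), together with (1), give the required bound.

*Case 2.* By Lemma 2(c), $\mathbb P(E_2)\le p^{m-4m+o(1)}$. This suffices, as $d+d\lambda<2m$.

*Case 3.* Condition on the resample, on all in-bag observations, and on the columns $Y$ and $X_Z$. This determines $\hat S$ and $E_0$. On $E_0$, the set $\hat S$ is null, so that the out-of-bag values of $X_{\hat S\setminus Z}$ retain their original independent distributions. For $Z\subsetneq T\subseteq\hat S$, the summands of $r_T$ are therefore independent and centered. Under (R1), Hoeffding's inequality bounds the conditional probability of $E_3$ by $p^{-c_2}$, where $c_2>0$ does not depend on $\delta$.

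By (6), continuity, (1) and Lemma 5(a), we also have $\mathbb P(E_0)\le p^{-d-d\lambda+c_2/2}$ for small $\delta$. Multiplying the two bounds settles this case.

Summing over the at most $p^d$ sets $Z$ and applying Markov's inequality proves the lemma. □

*Proof of Theorem 2* Resamples outside $R$ contribute w.h.p. less than any fixed power of $p$, and we disregard them. For $B=\infty$, frequencies below are to be read as $\mathbb P^*$-probabilities.

(a) Let $\varepsilon=\eta/3$, and let $f$ be the fraction of models containing $K$. By Theorem 1 and a Chernoff bound, $f\ge p^{-\gamma-\varepsilon}$ w.h.p.

By the same theorem, a Chernoff bound and a union bound, w.h.p. every $d$-element set $Z$ is contained in a null $\hat S$ with frequency at most $2p^{-d\lambda+\varepsilon}+(\log p)^2/B$. By Lemma 6, these models contribute in absolute value at most
$$C\,\frac{(\log p)^2}{n}\Big(p^{-d\lambda+\varepsilon}+\frac{(\log p)^2}{B}\Big)=o(p^{-\gamma-\varepsilon}).$$
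Consequently, uniformly over all $Z$ of size $d$,
$$\mathrm{VIM}(Z)=f\cdot\big(2\beta^2\,\mathbb 1(Z\subseteq K)+o(1)\big),$$
which proves (a).

(b) The assumption gives $d\lambda<\gamma$ and $p^{-\gamma}\le p^{-d\lambda-\eta}/n$. Take $\delta,c_0$ from Lemma 7, and put
$$\varepsilon=\tfrac13\min\{\eta,\ c_0,\ d(1-\lambda)\},\qquad u=p^{-d\lambda-\varepsilon}/n .$$
By Theorem 1 and Markov's inequality, the models containing $K$ contribute w.h.p. $O(p^{-\gamma+\varepsilon})=o(u)$ to the VIM of any set.

Let $Z'\subseteq K$ have size $d$. If $Z'=K$, it lies in no null set. Otherwise, Lemma 5(a), (1) and $\|w\|^2+(d-\|w\|^2)_+\ge d$ show that $\mathbb E\,Q_0(Z')\le p^{-d+o(1)}$. The models with null $\hat S$ thus contribute w.h.p. $O(\Delta^2p^{-d+\varepsilon})=o(u)$. Hence $\mathrm{VIM}(Z')=o(u)$ for all such $Z'$.

By Lemma 4, w.h.p. some $\delta$-lucky set $Z$ has $Q_0(Z)\ge p^{-d\lambda-\varepsilon/2}$. By Lemma 7 and a Chernoff bound, w.h.p. a fraction of at least $p^{-d\lambda-\varepsilon}$ of the models has a null $\hat S\supseteq Z$ with $W(Z)\ge1/4$. For large $p$, each of these models has $V(Z)\ge1/n$ by Lemma 6.

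By Lemma 7 and Markov's inequality, the remaining models with null $\hat S\supseteq Z$ contribute w.h.p. $O(\Delta^2p^{-d\lambda-c_0+\varepsilon})=o(u)$. Therefore $\mathrm{VIM}(Z)\ge(1-o(1))u$, which proves (b). □

*Proof of Remark 1* Assume $R$. If $\hat S$ is null, all averaged predictions are functions of $X_{\hat S}$ that equal $\pi+O(\Delta)$. Thus $e(A)=P_{\rm out}(Y-\pi)^2+O(\Delta^2)$ and $V(Z)=O(\Delta^2)$.

Now let $K\subseteq\hat S$, and let $b_j$ be the average of the two values of $\phi_j$. Up to $O(\Delta)$, the difference $e(A)-e(\emptyset)$ is $0$ if $A\cap K=\emptyset$ and $\beta^2(1+\prod_{j\in A\cap K}b_j^2)$ otherwise. It follows that
$$V(Z)=\beta^2\Big(2-\prod_{j\in Z}(1-b_j^2)\Big)\mathbb 1(Z\subseteq K)+O(\Delta).$$
For $q_j\in[0.1,0.9]$, we have $b_j^2=1/(4q_j(1-q_j))-1<2$, so that the bracket is at least $1$. The proof of Theorem 2(a) now applies unchanged. □
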